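# Worst-Case Complexity of the $l_1$-Regularized Path for the Two Boosting Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosset, Zhu and Hastie interpret boosting as an approximation to the path of $l_1$-constrained minimizers of the exponential or logistic loss. We determine how often the signs of the coefficients can change along this path, for $J$ classifiers that are linearly independent on the training data. For squared error the number of changes is known to be below $3^J$. Over samples of unrestricted size, we show that the worst case is $2^{\Theta(J\log J)}$ for the exponential loss and $2^{\Theta(J^2)}$ for the logistic loss. Both orders are attained on separable data, so two paths that lead to the same maximal margin can differ greatly in worst-case complexity. When the number $m$ of distinct examples is superpolynomial in $J$ but at most $2^{J^{o(1)}}$, we find the leading constants: the worst cases are $J^{(1/2+o(1))J}$ and $m^{(1+o(1))J}$. For both losses we also construct non-separable samples of only $J^{5/4}$ examples with at least $J^{(1/4-o(1))J}$ sign changes.

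**Keywords:** boosting, regularization path, logistic regression, lower bounds

## 1. Introduction and Outline

Consider classifiers $h_1,\dots,h_J$ with values in $\{-1,1\}$ and a labeled sample $(\mathbf x_i,y_i)_{i\le n}$. The *pattern* of example $i$ is the vector $a_i=y_ih(\mathbf x_i)\in\{-1,1\}^J$. Any list of patterns can occur, for instance with binary predictors and $h_j(\mathbf x)=x_j$. The $l_1$-regularized path is

$$\hat\beta(c)=\arg\min_{\|\beta\|_1\le c}L(\beta),\qquad L(\beta)=\sum_i\ell(a_i'\beta),\tag{1}$$

where $\ell$ is the exponential loss $e^{-u}$ or the logistic loss $\log(1+e^{-u})$. Throughout, data sets have *full rank*, meaning that their patterns span $\mathbb R^J$. The path is then unique and continuous.

Rosset, Zhu and Hastie (2004) use this path to explain boosting. They prove that on separable data both losses lead to the maximal $l_1$ margin. They also prove that slow boosting agrees locally with the path where the coefficients are monotone. That argument reduces to squared error through a quadratic expansion, and it takes for granted that classifiers enter the model only finitely many times.

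We ask how large this finite number can be, and hence how far the likeness of the three losses extends globally. A *segment* is a maximal interval of $c$, possibly a single point, on which $\operatorname{sign}\hat\beta(c)\in\{-1,0,1\}^J$ is constant. For squared error a sign vector never recurs, so there are at most $3^J$ segments. For the two boosting losses we prove the following worst-case counts as $J\to\infty$.

| Data allowed | Exponential | Logistic |
|---|---|---|
| Any sample | $2^{\Theta(J\log J)}$ | $2^{\Theta(J^2)}$ |
| At most $m$ distinct patterns, $J^{\omega(1)}\le m\le 2^{J^{o(1)}}$ | $J^{(1/2+o(1))J}$ | $m^{(1+o(1))J}$ |
| At most $J^\alpha$ examples, for fixed $\alpha\ge5/4$ | $J^{\Theta(J)}$ | $J^{\Theta(J)}$ |

The examples for the first two rows are separable. They repeat patterns an enormous number of times, and are best viewed as weighted samples. The examples for the last row are small and unweighted, but not separable. In all cases the count is reached by repeated visits to a single sign vector.

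The difference between the two losses has a simple source:

> Shifting the argument of the exponential loss only reweights an example. Shifts of the logistic loss are linearly independent functions, and $b$ classifiers can supply $2^b$ shifts.

Section 2 proves the upper bounds. Section 3 develops the tools for the lower bounds, which are proved in Sections 4 and 5.

### 1.1 Related Work

The closest result is due to Mairal and Yu (2012). They show that the lasso path with $J$ real predictors has exactly $(3^J+1)/2$ linear pieces in the worst case. Gärtner et al. (2012) give an exponential lower bound for support vector machines, and Li and Singer (2018) give a polynomial smoothed bound for the lasso. For curved paths, Park and Hastie (2007) develop an algorithm that tracks changes of the active set, and Ndiaye et al. (2019) bound the cost of approximating the path. We know of no earlier lower bound beyond the lasso's for the path (1).

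Several of our tools have precedents. Multiplying oscillations through a hierarchy of scales goes back to Klee and Minty (1972); see also Amenta and Ziegler (1999). Telgarsky (2016) composes oscillating maps to prove lower bounds for neural networks. Lindström (1965), Håstad (1994) and Alon and Vũ (1997) show how $J$ binary coordinates can produce quantities of size about $J^{J/2}$. Our encoding for that purpose uses orthogonal check sums, as in majority-logic decoding (Massey, 1963). Sturmfels et al. (2024) relate the algebraic degree of entropic regularization to polytope volume, a connection that also underlies our upper bound.

## 2. Upper Bounds on the Number of Segments

Let $K_e(J,m)$ and $K_l(J,m)$ be the largest numbers of segments, for the exponential and logistic losses, over full-rank data with at most $J$ classifiers and at most $m$ distinct patterns. Taking $m=2^J$ removes the second restriction.

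**Theorem 1** *There is an absolute constant $C$ such that, for $J\ge1$ and $m\ge2$,*

$$K_e(J,m)\le\big(C\sqrt{J\log m}\big)^J,\qquad K_l(J,m)\le(CJm)^J.$$

We use two published results.

- If $k$ Laurent polynomials in $k$ variables have all their exponents in a lattice polytope $Q$, they have at most $k!\operatorname{vol}(Q)$ isolated common zeros in $(\mathbb C\setminus\{0\})^k$ (Bernstein, 1975; Kushnirenko, 1976).
- The convex hull of $N\ge2$ points in the Euclidean unit ball of $\mathbb R^s$ has volume at most $(C_0\sqrt{\log N}/s)^s$, for an absolute constant $C_0$ (Bárány and Füredi, 1988; Carl and Pajor, 1988).

**Proof** We may assume that there are exactly $J$ classifiers, so $J\le m$. For $\lambda>0$ let $\beta(\lambda)$ minimize $L+\lambda\|\cdot\|_1$. This curve is continuous. By Lagrange duality it covers (1) for every $c$ below the norm of the unconstrained minimizer, or for every $c$ if there is no such minimizer. Beyond that norm the path is constant. The number of segments is therefore at most one plus the total number of components of the sets

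$$\Lambda_\sigma=\{\lambda>0:\operatorname{sign}\beta(\lambda)=\sigma\}.$$

The set $\Lambda_0$ is an interval. Fix $\sigma\ne0$, with support $S$ of size $s$, and let $I_\sigma$ be the set of $\lambda>0$ for which

$$\partial_jL(\beta)+\lambda\sigma_j=0\quad(j\in S),\qquad \beta_j=0\quad(j\notin S)\tag{2}$$

has a solution. The Hessian of $L$ is positive definite. Hence the solution $\beta^\sigma(\lambda)$ is unique and analytic, and $I_\sigma$ is open. Also, (2) is solvable exactly when $L+\lambda\sigma'\beta$ is coercive on $\mathbb R^S$, so $I_\sigma$ is an interval.

By the optimality conditions, $\Lambda_\sigma\subseteq I_\sigma$, and membership in $\Lambda_\sigma$ is decided by the signs of at most $2J$ analytic functions:

$$\beta^\sigma_j(\lambda)\quad(j\in S),\qquad \lambda\pm\partial_jL(\beta^\sigma(\lambda))\quad(j\notin S).$$

Discard those that vanish identically. If each of the others has at most $Z$ zeros, then $\Lambda_\sigma$ has at most $2JZ+1$ components.

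To bound $Z$, put $z_j=e^{\beta_j}$ for $j\in S$. A zero of one of these functions solves $s+1$ equations in $(z,\lambda)$. They are the first $s$ equations in (2), together with either $z_j=1$ or $\lambda\pm\partial_jL=0$. This solution is isolated even over $\mathbb C$. Indeed, the first $s$ equations have a nonsingular Jacobian in $z$, so their nearby complex solutions form a holomorphic graph over $\lambda$. The last equation does not hold identically on that graph.

For the exponential loss the equations are Laurent polynomials. Their exponents lie in a pyramid of height one over

$$Q_0=\operatorname{conv}\big(\{-a_S: a\text{ a pattern}\}\cup\{0,e_1,\dots,e_s\}\big).$$

This is the hull of at most $3m$ points of norm at most $\sqrt s$. Thus

$$Z\le s!\operatorname{vol}(Q_0)\le\big(C_0\sqrt{s\log 3m}\big)^s.$$

For the logistic loss, multiply the gradient equations by $\prod_a(1+z^{a_S})$, the product being over distinct patterns. This factor is nonzero near positive $z$. All exponents now lie in $[-m,m]^s\times[0,1]$, so $Z\le(s+1)!(2m)^s$.

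Summing over the $3^J$ sign vectors proves both bounds. ■

## 3. Tools for Building Oscillating Paths

We will make the path evaluate a chain of maps $x_i=g_i(x_{i-1})$, where $x_0$ is determined by $c$. Each map multiplies the number of oscillations. A vector is *positive* if all its entries are strictly positive. From now on a *sign vector* has entries in $\{-1,1\}$, and $\mathbf 1$ is the all-ones vector.

### 3.1 Replacing the Ball by a Hyper-plane

Let $\tilde\beta(c)$ be the minimizer of $L$ subject to $\mathbf 1'\beta=c$, when it exists. At that point $\nabla L=-\lambda\mathbf 1$, and we call $\lambda$ the multiplier.

**Lemma 2** *Suppose $c>0$ and $\tilde\beta(c)$ exists with a positive multiplier. Then $\hat\beta(c)$ is positive if and only if $\tilde\beta(c)$ is positive.*

**Proof** The point $\tilde\beta(c)$ is the unique minimizer on the half-space $\mathbf 1'\beta\le c$, which contains the $l_1$ ball. If it is positive, it lies in the ball and equals $\hat\beta(c)$. Conversely, the ball and the half-space coincide near any positive vector. A positive $\hat\beta(c)$ is therefore a local, and hence global, minimizer on the half-space. ■

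### 3.2 Multiplying Oscillations

A continuous function $x(t)$ *sweeps* an interval $[p,q]$, with $p<q$, $N$ times if there are $t_0<\dots<t_N$ at which it is alternately at most $p$ and at least $q$, starting with either.

**Lemma 3** *Let $\phi_1,\dots,\phi_D$ be affine functions such that the functions $\ell'(\phi_k(u))$ are linearly independent on $[p,q]$. There are $w_k\in(-1,1)$ and $\rho>0$ with the following property. The minimizer $v=g(u)$ of*

$$F(u,v)=\sum_{k=1}^D\Big[(1+w_k)\,\ell(\phi_k(u)+v)+(1-w_k)\,\ell(\phi_k(u)-v)\Big]\tag{3}$$

*is continuous in $u$, and if $x$ sweeps $[p,q]$ $N$ times, then $g\circ x$ sweeps $[-\rho,\rho]$ $N(D-1)$ times.*

**Proof** In $v$, the function $F$ is coercive with positive second derivative, so $g$ is well defined and continuous. Its sign is opposite to that of

$$\partial_vF(u,0)=2\sum_kw_k\ell'(\phi_k(u)).$$

By independence, there are $u_1<\dots<u_D$ in $[p,q]$ for which the matrix $(\ell'(\phi_k(u_j)))$ is invertible. Choose $w$ so that the displayed sum alternates in sign at these points, and scale it into $(-1,1)^D$. Put $\rho=\min_j|g(u_j)|$.

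During its sweeps, $x$ passes through $u_1,\dots,u_D$ alternately in increasing and decreasing order. Each pass gives $D-1$ sweeps of $g\circ x$. ■

We use two families, each of which satisfies the hypothesis on every interval.

- **Exponential loss:** $\phi_k(u)=ku$ for distinct integers $k$. Up to sign, the functions are distinct powers of $e^{-u}$.
- **Logistic loss:** $\phi_k(u)=u+\theta_k$ for distinct $\theta_k$. The functions $-1/(1+e^{\theta_k}e^u)$ are rational in $e^u$ with distinct poles.

### 3.3 Encoding Variables by Classifiers

A *block* with $d$ variables and range $B$ is a $d$-dimensional subspace $U\perp\mathbf 1$ of some $\mathbb R^N$, with linear coordinates $x_1,\dots,x_d$, such that:

1. $U^\perp$ is spanned by sign vectors.
2. For every $i$ and every integer $|k|\le B$, some sign vector $a$ satisfies $a'\xi=kx_i$ for all $\xi\in U$.

The block uses $N$ *columns*, each of which will be a classifier. It is *balanced* if the vectors in property 2 can be chosen orthogonal to $\mathbf 1$.

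**Lemma 4** *(a) For every $d\ge1$ there is a balanced block with $d$ variables and range $1$ on at most $d+3$ columns.*

*(b) If $P$ is prime and $1\le B<P$, there is a block with $d=P^2-BP$ variables and range $B$ on $P^2$ columns, in which $\|\xi\|_\infty\le\sum_i|x_i|$.*

**Proof** (a) Take $N\in\{d+2,d+3\}$ even. The sign vectors orthogonal to $\mathbf 1$ span $\mathbf 1^\perp$, since their differences include every $2(e_i-e_j)$. Choose a basis $q_1,\dots,q_{N-1}$ among them. Let $U$ be the orthogonal complement of $\mathbf 1,q_{d+1},\dots,q_{N-1}$, and put $x_i=q_i'\xi$. The vectors $\pm q_i$ and $q_{N-1}$ give property 2.

(b) Index the columns by the points of the plane $\mathbb F_P^2$, and fix $B$ slopes. Let $U_0$ consist of the real vectors that sum to zero along each of the $BP$ lines with these slopes. Then $\dim U_0\ge d$. Also $U_0\perp\mathbf 1$, because the lines of one slope partition the plane.

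In a matrix whose columns form a basis of $U_0$, choose $\dim U_0$ rows with the largest absolute determinant. The corresponding entries $\xi_z$ are coordinates on $U_0$. By Cramer's rule, every other entry is a combination of them with coefficients in $[-1,1]$. Obtain $U$ by setting all but $d$ of these coordinates to zero, and use the remaining values $2\xi_z$ as the variables. This gives the norm bound.

The space $U^\perp$ is spanned by $\mathbf 1$ and vectors $\mathbf 1-2\cdot\mathbf 1_A$, where $A$ is a line or a single point. This is property 1.

For $0\le k\le B$, let $A$ be the union of $k$ of our lines through $z$, with $z$ removed. These lines meet only at $z$, so the entries of $\xi$ on $A$ sum to $-k\xi_z$. Hence

$$(\mathbf 1-2\cdot\mathbf 1_A)'\xi=2k\xi_z.$$

Negating this sign vector gives the negative multiples. ■

### 3.4 Minimizing One Stage at a Time

The next lemma shows that rapidly decreasing weights make a joint minimization imitate a sequential one. Each $\zeta_i$ may be a vector, and $\nabla_i$ denotes the gradient in $\zeta_i$. Norms are Euclidean or operator norms.

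**Lemma 5** *Let $\Gamma\ge6$ and $0<\delta\le\Gamma^{-3(r+2)}$. Let $G=\sum_{i=0}^r\delta^if_i(\zeta_0,\dots,\zeta_i)$, where each $f_i$ is smooth and convex. Suppose that $|\nabla_if_i(0)|\le\Gamma\delta$, and that whenever all $|\zeta_j|\le1/\Gamma$,*

$$|\nabla f_i|\le\Gamma,\qquad \|\nabla^2f_i\|\le\Gamma,\qquad \nabla_i^2f_i\succeq I/\Gamma.$$

*Then $G$ has a unique minimizer. At that point all $|\zeta_i|\le\Gamma^{-3}$, and the Hessian of $G$ is positive definite.*

**Proof** Put $\eta_i=\Gamma^{-3(r+1-i)}$ for $-1\le i\le r$, so that $\delta\le\eta_{-1}$. Minimize $G$ over the product of the balls $|\zeta_i|\le\eta_i$. At any point of this set with $|\zeta_i|=\eta_i$,

$$\delta^{-i}\frac{\zeta_i'\nabla_iG}{\eta_i}\ \ge\ \frac{\eta_i}{\Gamma}-\Gamma\delta-\Gamma\sum_{0\le j<i}\eta_j-\Gamma\sum_{j>i}\delta^{j-i}\ \ge\ (\Gamma^2-5\Gamma)\eta_{i-1}>0.$$

The minimum is therefore interior, and it is global by convexity. A direction whose first nonzero component is the $i$th has positive curvature in $f_i$. This gives positive definiteness and uniqueness. ■

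## 4. Lower Bounds on Separable Data

A segment is *positive* if $\hat\beta(c)$ is positive on it.

**Theorem 6** *In each case below there is a separable, full-rank data set with at most $J$ classifiers that has the stated properties. The sample size is unrestricted.*

*(a) For integers $1\le b\le J-16$: it has at most $2^{b+2}J$ distinct patterns, and its logistic path has at least $(2^b-1)^{J-b-13}$ positive segments.*

*(b) For large $J$: it has at most $J^{3/2}$ distinct patterns, and its exponential path has at least $J^{(1/2-o(1))J}$ positive segments.*

**Proof** In case (a), put $r=J-b-13$, and let $\Theta$ be the set of the $2^b$ numbers $\pm1\pm2\pm\dots\pm2^{b-1}$. In case (b), let $P$ be the largest prime with $2P^2+8\le J$, and put

$$b=0,\qquad B=\lfloor P/\log P\rfloor,\qquad d=P^2-BP,\qquad r=2d+1.$$

*Step 1: the chain.* The function $x_0(t)=t$ on $[1,2]$ sweeps $[1,2]$ once. Apply Lemma 3 successively $r$ times, obtaining functions $F_i$, $g_i$ and $x_i(t)=g_i(x_{i-1}(t))$.

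In case (a), use the forms $u+\theta$ with $\theta\in\Theta$ at every stage. In case (b), use the forms $ku$, with $k\in\{0,1\}$ at the first stage and $|k|\le B$ afterwards. Then $x_r$ sweeps some interval $[-\rho,\rho]$ $N$ times, where

$$N=(2^b-1)^r\ \text{ in case (a)},\qquad N=(2B)^{2d}\ \text{ in case (b)}.$$

By the prime number theorem $2P^2=(1-o(1))J$, so the second value is $J^{(1/2-o(1))J}$.

Fix $2N+1$ increasing *test values* of $t$, at which alternately $|x_r(t)|\ge\rho$ and $x_r(t)=0$.

*Step 2: the classifiers.* Among $x_1,\dots,x_{r-1}$, place the odd-numbered variables in one block and the even-numbered variables in another. Use Lemma 4(a) in case (a) and Lemma 4(b) in case (b). For $x\in\mathbb R^{r+1}$ define the coefficient vector

$$\Phi(x)=\Big(\tfrac{x_0}2,\tfrac{x_0}2\ ;\ \ M\mathbf 1+\xi^{\rm odd}\ ;\ \ M\mathbf 1+\xi^{\rm even}\ ;\ \ \mu\mathbf 1+\tfrac{x_r}4(1,-1,1,-1)\ ;\ \ 1,2,\dots,2^{b-1}\Big).\tag{4}$$

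The fourth group is a translate of a balanced block with one variable. The fifth group is empty in case (b). In both cases the number of columns $J_0$ is at most $J-2$.

We have $\mathbf 1'\Phi(x)=x_0+c_*$ for a constant $c_*>0$. Take $\mu=\rho/8$ and $M$ large. At the test values, $\Phi(x(t))$ is then positive when $x_r(t)=0$, and has a negative entry otherwise.

*Step 3: the examples.* Let $V$ be the affine image of $\Phi$. In each group of columns, the linear functionals that are constant on $V$ form a nonzero space spanned by sign vectors. Concatenations of these sign vectors span the direct sum of the spaces, because the sign of any one group can be flipped. We can therefore choose a basis of patterns for the functionals that are constant on $V$. We call these patterns *pins*.

If the pin $a$ has margin $v$ on $V$, include $a$ with weight $\ell'(-v)/\ell'(v)$ and $-a$ with weight $1$. Their combined loss is minimized exactly when $a'\beta=v$. Let $f_0$ be the total loss of these pairs.

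Consecutive variables occupy different groups in (4). For stage $i$, concatenate sign vectors representing a multiple of $x_{i-1}$ in one group, $\pm x_i$ in another, and zero in the other groups that hold variables. In the first group, $(1,1)$ represents $x_0$ and $(1,-1)$ represents zero. The resulting margins on $V$ are as follows.

- In case (a) we obtain exactly $x_{i-1}+\theta\pm x_i$, for any $\theta\in\Theta$. The fifth group supplies $\theta$, and $M$ and $\mu$ contribute nothing because the blocks are balanced.
- In case (b) we obtain $kx_{i-1}\pm x_i$ plus a constant. For the exponential loss this constant can be absorbed into the weight.

In both cases, a positively weighted set of patterns has a loss $f_i$ that equals $F_i(x_{i-1},x_i)$ on $V$.

Fix a test value $t$ and work on the hyper-plane $\mathbf 1'\beta=t+c_*$. Let $\zeta_0$ list the deviations of the pin margins from their values on $V$. For $i\ge1$, extend $x_i$ from $V$ to an affine function of $\beta$, and put $\zeta_i=x_i-x_i(t)$. These are coordinates on the hyper-plane, with origin $\Phi(x(t))$.

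Each $f_i$ depends only on $\zeta_0,\dots,\zeta_i$, and satisfies $\nabla_if_i(0)=0$ and $\nabla_i^2f_i\succ0$. Thus Lemma 5 applies to $L=\sum_i\delta^if_i$ at all test values, once $\Gamma$ is large and $\delta$ is small. It makes $\tilde\beta(t+c_*)$ as close to $\Phi(x(t))$ as we wish. Along the test values, these minimizers therefore alternate between having a negative entry and being positive.

*Step 4: separability.* Add two columns. Replace each existing pattern $a$ by $(1,-1,a)$, and add the three patterns

$$(-1,1,\mathbf 1),\qquad(1,-1,\mathbf 1),\qquad(1,1,-\mathbf 1)$$

with a common large weight.

For a test value $c=t+c_*$, consider the hyper-plane on which all coefficients sum to $3c$. Write the two new coefficients as $c+p$ and $c+q$. The three new margins are $c-2p$, $c-2q$ and $c+2p+2q$, so their loss has a nondegenerate minimum at $p=q=0$. There the remaining problem is that of Step 3. Lemma 5, now with two levels, shows that the new minimizer approaches $(c,c,\tilde\beta(c))$ as the common weight grows. The alternation is preserved.

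No old pattern equals $-\mathbf 1$, since pins contain $\pm(1,-1)$ in the first group and stage patterns are balanced in the fourth. Hence $a'\mathbf 1\ge2-J_0$ for every old pattern. It follows that the coefficient vector $(2J_0-1,J_0,\mathbf 1)$ gives every pattern a margin of at least $1$.

*Step 5: conclusion.* By the implicit function theorem, the finitely many minimizers depend continuously on the weights. We may therefore make the weights rational, and then scale them to integers.

Finally, add copies of the pattern $\mathbf 1$. This preserves separability and leaves the minimizers on the hyper-planes unchanged, and enough copies make all the multipliers positive. The data have full rank, because they include $\mathbf 1$ and the Hessian is positive definite on $\mathbf 1^\perp$. Lemma 2 now gives $N$ distinct positive segments.

The number of distinct patterns is at most $2J+4+2^{b+1}r$ in case (a), and at most $2J+4+2r(2B+1)$ in case (b). Both are within the stated limits. ■

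### 4.1 Implications of Theorem 6

**Corollary 7** *As $J\to\infty$,*

$$J^{(1/2-o(1))J}\le K_e(J,2^J)\le J^{(1+o(1))J},\qquad 2^{(1/4-o(1))J^2}\le K_l(J,2^J)\le2^{(1+o(1))J^2}.$$

*If $J^{3/2}\le m\le2^{J^{o(1)}}$, then $K_e(J,m)=J^{(1/2+o(1))J}$. If $J^{\omega(1)}\le m\le2^{o(J)}$, then $K_l(J,m)=m^{(1+o(1))J}$. All these statements remain true when only separable data are allowed.*

**Proof** Combine Theorems 1 and 6. In Theorem 6(a), take $b=\lfloor J/2\rfloor$ for unrestricted $m$, and $b=\lfloor\log_2(m/(4J))\rfloor$ otherwise. ■

#### 4.1.1 Monotonicity

Between two positive segments some coefficient vanishes. So if there are $N$ positive segments, a single classifier is dropped and readmitted at least $(N-1)/J$ times. Moreover, any partition of the path into intervals on which every $|\hat\beta_j|$ is monotone has at least $N$ parts. An analysis that treats the path one monotone stretch at a time must allow for this many stretches.

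#### 4.1.2 Other Loss Functions

Theorem 6(a) holds for every nonnegative real-analytic loss with $\ell'<0<\ell''$ and bounded $\ell'$. Only the independence of the shifts of $\ell'$ needs checking. A linear relation among them on an interval extends to $\mathbb R$ by analyticity. Differentiate it and take Fourier transforms. Since $\ell''$ is positive and integrable, its transform is nonzero near the origin. Hence $\sum_kw_ke^{i\theta_ks}$ vanishes for all small $s$, which forces $w=0$.

## 5. Examples with Small Samples

The path can exceed the lasso bound without large multiplicities. An example with a large margin contributes little to the loss, so we can imitate small weights by adding constants to margins.

**Theorem 8** *For either loss and all large $J$, there is a non-separable, full-rank data set with at most $J$ classifiers and at most $J^{5/4}$ examples, counted with multiplicity, whose path has at least $J^{(1/4-o(1))J}$ positive segments.*

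Since $m\le n$, this result and Theorem 1 give the last row of the table in Section 1.

**Proof** Put $b=\lceil5\log_2J\rceil$, and let $P$ be the largest prime with $2P^2+2b+8\le J$. Define $B$, $d$ and $r$ from $P$ as in Theorem 6(b), and set

$$R=\lfloor\sqrt{B/8}\rfloor,\qquad\tau=\log9,\qquad\mu=\tau/32,\qquad M=J\tau,\qquad T=2\tau J^3.$$

*Step 1: a chain of constant amplitude.* Let $F_1(u,v)=e^{-u-v}+e^v$, which is minimized at $v=-u/2$. For $i\ge2$ let

$$F_i(u,v)=\sum_{k=-R}^R\exp\big(-\tau k^2-8Rku-(-1)^kv\big).$$

Its minimizer is $g(u)=\frac12\log(E(u)/O(u))$, where $E$ and $O$ sum $e^{-\tau k^2-8Rku}$ over even and odd $k$ respectively.

At $u=\tau j/(4R)$, for an integer $|j|\le R$, the $k$th summand is $e^{\tau j^2}9^{-(k+j)^2}$. The terms with the parity of $j$ total at least $e^{\tau j^2}$, and the others total at most $e^{\tau j^2}/3$. Hence $(-1)^jg(u)\ge\tau/4$.

So $I=[-\tau/4,\tau/4]$ contains $2R$ intervals with disjoint interiors that $g$ maps onto $I$, endpoints to endpoints. Put $x_0=t$, $x_1=-t/2$ and $x_i=g(x_{i-1})$ for $i\ge2$. By induction, $[-\tau/2,\tau/2]$ contains

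$$N=(2R)^{r-1}=J^{(1/4-o(1))J}$$

intervals with disjoint interiors on which $x_1,\dots,x_r$ stay in $I$ while $x_r$ runs from one end of $I$ to the other. As test values, take their endpoints and one zero of $x_r$ in each.

*Step 2: the classifiers.* Use (4) with the blocks of Lemma 4(b), and make two changes. Add $M$ to both entries of the first group. Replace the fifth group by $b+1$ pairs $(s_j/2,s_j/2)$, where $s_0=\mu$ and $s_j=2^{j-1}\mu$ for $1\le j\le b$. Again write $\Phi$ for the map, $V$ for its image, and $\mathbf 1'\Phi(x)=x_0+c_*$.

At a test value with $x_r=0$, all entries of $\Phi$ are at least $\mu/2$, by the norm bound in Lemma 4(b). At the other test values some entry equals $-\mu$.

A sign vector can extract $-s_j$, $0$ or $s_j$ from pair $j$. The fifth group can therefore add to a margin any integer multiple of $\mu$ of size below $J^5\mu$. The constant contributed by the other groups is always an integer multiple of $\mu$ of size $O(J^2)$.

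*Step 3: the examples.* Include one example for each of the following margins on $V$:

$$T+x_0+x_1,\qquad T-x_1,$$

$$iT+\tau k^2+8Rkx_{i-1}+(-1)^kx_i\qquad(2\le i\le r,\ |k|\le R).$$

Such patterns exist, because $8R^2\le B$ and the constants are multiples of $\mu$ of size $O(J^4)$.

We claim that the pins can be chosen with margins $0$ or $\tau$. Let $W$ be the span of all patterns whose margin on $V$ is identically $0$ or identically $\tau$. On the first four groups, the sign vector

$$p=(1,-1\,;\ \mathbf 1\,;\ -\mathbf 1\,;\ 1,1,-1,-1)$$

has margin zero. If a sign vector $q$ on the fifth group has margin $0$ or $\tau$, then $(\pm p,q)\in W$, and so $(0,q)\in W$.

These vectors $q$ span all $2b+2$ dimensions of the fifth group:

- Those with opposite signs within each pair give $b+1$ dimensions.
- The relations $s_j=s_0+\dots+s_{j-1}$ give $b$ more.
- A vector of margin $\tau$ gives the last.

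Any sign vector $p^*$ on the first four groups with constant margin can be completed to a pattern of margin zero, so $(p^*,0)\in W$ as well. Hence $W$ contains every functional that is constant on $V$, which proves the claim.

Weight the pins as before. The ratio $\ell'(-v)/\ell'(v)$ is now $1$, $9$ or $81$. The sample thus has $O(JR)$ examples, which is at most $J^{5/4}$ for large $J$. It is not separable, because it contains opposite patterns. It has full rank, because the pin margins define $V$ and the stage margins determine $x_0,\dots,x_r$ on $V$.

*Step 4: the minimizers.* Fix a test value and use the coordinates $\zeta_i$ from the proof of Theorem 6. Extend each $x_i$ so that its linear part is a sign vector. These vectors, the pins and $\mathbf 1$ are the rows of an invertible sign matrix. By Cramer's rule, the map from $\zeta$ to $\beta$ has a linear part of norm $e^{O(J\log J)}$.

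Put $\Gamma=e^{J^2}$ and $\delta=e^{-T}$. Then $\delta\le\Gamma^{-3(r+2)}$, since $r+2\le J$. Let $f_0$ be the loss of the pin pairs, and let $f_i$ be $\delta^{-i}$ times the loss of stage $i$. Thus $L=\sum_i\delta^if_i$.

When all $|\zeta_j|\le1/\Gamma$, every margin in stage $i$ has the form $iT+u$ with $|u|=O(J)$. The first two derivatives of $\delta^{-i}\ell(iT+u)$ are

$$-\frac{e^{-u}}{1+\kappa\delta^ie^{-u}}\qquad\text{and}\qquad\frac{e^{-u}}{(1+\kappa\delta^ie^{-u})^2},$$

where $\kappa=0$ for the exponential loss and $\kappa=1$ for the logistic loss.

For $i\ge1$, the gradient and Hessian of $f_i$ therefore have norm at most $e^{O(J\log J)}$, and $\nabla_i^2f_i\ge e^{-O(J)}$. Since $x_i(t)$ minimizes $F_i(x_{i-1}(t),\cdot)$, we also have $|\nabla_if_i(0)|\le\delta e^{O(J)}$. The function $f_0$ is a sum of functions of single coordinates of $\zeta_0$. Each is minimized at zero, with second derivative between two positive absolute constants on the region considered.

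For large $J$, Lemma 5 applies and gives

$$\|\tilde\beta(t+c_*)-\Phi(x(t))\|_\infty\le e^{O(J\log J)}\,\Gamma^{-3}<\mu/2.$$

So $\tilde\beta(t+c_*)$ is positive at exactly those test values where $x_r=0$.

It remains to check the multiplier. Let $\nu=(\frac12,\frac12,0,\dots,0)$, so that $\mathbf 1'\nu=1$. Every pattern is orthogonal to $\nu$, except the one with margin $T+x_0+x_1$, which has $a'\nu=1$. Hence $\lambda=-\nu'\nabla L>0$, and Lemma 2 gives $N$ positive segments. ■

## 6. Summary and Future Work

For linearly independent classifiers and samples of unrestricted size, the worst-case number of segments is at most $3^J$ for squared error, $2^{\Theta(J\log J)}$ for the exponential loss, and $2^{\Theta(J^2)}$ for the logistic loss. Both boosting losses exceed the squared error bound already on samples of polynomial size. These results concern the exact path, and they do not prevent a short approximate path from having nearly optimal loss.

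Several questions remain open:

- What are the leading constants when $m$ is unrestricted? Corollary 7 places them in $[1/2,1]$ for the exponential loss and in $[1/4,1]$ for the logistic loss.
- How large must the sample be before the logistic path can have $2^{\Omega(J^2)}$ segments? Theorem 1 shows only that it must be exponential in $J$.
- How often can the set of moving coefficients change along the path of infinitesimal boosting itself?
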